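\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\title{A Least-Squares Proof for the Capacity Region of the Aligned
Degraded Gaussian MIMO Broadcast Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\bSig}{\bm{\Sigma}}
\newcommand{\bO}{\mathbf{0}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\cA}{\mathcal{A}}

\newtheorem{Theo}{Theorem}
\newtheorem{Lem}{Lemma}
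\newtheorem{Def}{Definition}

\begin{document}
\maketitle

\begin{abstract}
We give a short converse for the capacity region of the $K$-user
aligned degraded Gaussian multiple-input multiple-output (MIMO)
broadcast channel under a covariance constraint. It needs no channel
enhancement, entropy-power inequality or Fisher information, and no
integration along a path of channels. The matrices that describe the
region are obtained as error matrices of estimators of the input that
are uncorrelated with the noise. One such estimator is written down by
transforming the output, coordinate by coordinate, into a Gaussian
vector. The rest of the evaluation uses linear least squares, the
intermediate value theorem and the maximum entropy theorem.
\end{abstract}

\section{Introduction}

In the aligned degraded Gaussian MIMO broadcast channel, each of $K$
receivers observes the transmitted vector in additive Gaussian noise,
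and the noise covariance matrices are ordered. Weingarten, Steinberg
and Shamai~\cite{WSS} showed that superposition of Gaussian codebooks
attains its capacity region. A single-letter outer bound is classical,
and the difficulty lies in showing that Gaussian random vectors
exhaust it.

Reference~\cite{WSS} does this in two steps. It first uses the
Karush-Kuhn-Tucker (KKT) conditions at a boundary point of the
Gaussian rate region to construct an enhanced channel. It then applies
Bergmans' entropy-power argument~\cite{Bergmans74} to that channel.

A second group of proofs bounds weighted sums of the rates of two
users, and also covers non-degraded channels. Liu and
Viswanath~\cite{LV} reduce this problem to an extremal entropy
inequality, which they prove by enhancement. The inequality is
revisited in~\cite{Park} through a splitting of the noise, and
in~\cite{XuChen} through KKT conditions and a monotone path in a
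product space. Geng and Nair~\cite{GengNair} establish that a
maximizing distribution exists, and identify it as Gaussian by
rotating two independent copies.

The proofs closest to ours evaluate the $K$-user single-letter bound
directly. Ekrem and Ulukus~\cite{EU} move from the weakest receiver to
the strongest, and at each one choose a matrix that matches a
conditional entropy by the intermediate value theorem. To control
these matrices, they use the Cram\'er-Rao inequality, the matrix
Fisher information inequality, the monotonicity of Fisher information
under conditioning, the generalized de Bruijn identity integrated over
noise covariances, and a conditional form of Dembo's
inequality~\cite{DCT}. They derive the last of these by a further
integration and a limit of infinite noise. Bustin {\it et
al.}~\cite{Bustin} give a related proof, which integrates the minimum
mean-square error matrix along a path of channels and relies on
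crossing properties of that matrix.

We keep the induction and the intermediate value step of~\cite{EU},
and remove the Fisher information calculus that supports them. The
idea is to consider all estimators of the input that are uncorrelated
with the noise. They form a linear space, so orthogonal projection
puts their error matrices in the required order. They remain
uncorrelated with each independent Gaussian part of the noise, so one
use of the maximum entropy theorem carries an entropy bound from a
receiver to the next stronger one. It remains to exhibit one such
estimator with a small error. We do so explicitly, using a scalar
integration by parts and Jensen's inequality. No regularity conditions
on the input or the auxiliary random variables arise.

The techniques in the individual steps are known. The estimator is
built from the triangular transformation of Rosenblatt and
Knothe~\cite{Rosenblatt,Knothe}. Changes of variables of this kind
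were used by Talagrand~\cite{Talagrand} for the Gaussian
transportation inequality, by Cordero-Erausquin~\cite{Cordero} for the
logarithmic Sobolev inequality, and by Rioul~\cite{Rioul} for the
entropy-power inequality. Our Lemma~\ref{lem:exist} is a form of
Dembo's inequality, which we prove from scratch in their manner. The
passage between receivers adapts the usual proof of the worst additive
noise lemma~\cite{Diggavi}. What we believe to be new is the use of
estimators uncorrelated with the noise to link these steps into a
converse. As in~\cite{EU}, only degraded channels are treated.

\section{Channel Model and Main Result}

All vectors are real and of length $n$, and logarithms are natural. We
write
\begin{align}
\bQ(\bV)=E\left[\bV\bV^\top\right],\qquad
g(\bA)=\frac12\log(2\pi e)^n|\bA|
\end{align}
Receiver $k$ observes
\begin{align}
\bY_k=\bX+\bN_k,\quad k=1,\ldots,K
\end{align}
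where $\bN_k\sim\mathcal N(\bO,\bSig_k)$ is independent of the input
and across channel uses, and
$\bO\prec\bSig_1\preceq\cdots\preceq\bSig_K$. Each receiver wants its
own independent, uniformly distributed message. The input must satisfy
$\bQ(\bX)\preceq\bS$, averaged over messages and time, for a given
$\bS\succ\bO$. The converse therefore also applies when the constraint
is imposed on every codeword.

A receiver's error probability depends only on the distribution of its
own noise, so we may take
\begin{align}
\bN_k=\bN_{k-1}+\bD_k\bG_k,\qquad
\bD_k=(\bSig_k-\bSig_{k-1})^{1/2},\quad k=2,\ldots,K
\label{increments}
\end{align}
where $\bG_k\sim\mathcal N(\bO,\bI)$ and $\bN_1,\bG_2,\ldots,\bG_K$
are independent. The matrices $\bD_k$ may be singular.

\begin{Theo}[\cite{WSS}]
\label{thm:main}
A non-negative rate tuple $(R_1,\ldots,R_K)$ lies in the capacity
region of this channel if and only if there are
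$\bK_1,\ldots,\bK_K\succeq\bO$ with $\sum_{i=1}^K\bK_i=\bS$ and
\begin{align}
R_k\leq\frac12\log
\frac{|\sum_{i=1}^{k}\bK_i+\bSig_k|}{|\sum_{i=1}^{k-1}\bK_i+\bSig_k|},
\quad k=1,\ldots,K
\label{region}
\end{align}
\end{Theo}

The rates in (\ref{region}) are those of standard superposition
coding~\cite{Bergmans73,WSS}: the $k$th codebook is Gaussian with
covariance $\bK_k$, and receiver $k$ decodes messages $K,\ldots,k$ in
turn. Our concern is the converse. It begins with the classical
single-letter bound, whose short derivation for the present setting is
recalled in Appendix~\ref{app:fano}.

\begin{Theo}[cf.~\cite{Gallager}]
\label{thm:single}
Let $(R_1,\ldots,R_K)$ be achievable and let $\epsilon>0$. There
exists $(\bX,U_1,\ldots,U_{K+1})$, independent of the noise vectors
and with $\bQ(\bX)\preceq\bS$, such that $U_1$ determines $\bX$, each
$U_k$ determines $U_{k+1}$, $U_{K+1}$ is constant, and
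\begin{align}
R_k-\epsilon\leq h(\bY_k|U_{k+1})-h(\bY_k|U_k),\quad k=1,\ldots,K
\label{single}
\end{align}
\end{Theo}

The matrices allowed in Theorem~\ref{thm:main} form a compact set, on
which the bounds in (\ref{region}) are continuous. Hence, it suffices
to obtain (\ref{region}) with $R_k-\epsilon$ in place of $R_k$, for
each $\epsilon>0$.

\section{Proof of Theorem~\ref{thm:main} for $K=2$}

\subsection{Background}

In this subsection, $U$ is an arbitrary random variable, $\bX$ has
finite second moments, and $\bY=\bX+\bN$, where
$\bN\sim\mathcal N(\bO,\bSig)$ is independent of $(U,\bX)$ and
$\bSig\succ\bO$. We use the maximum entropy theorem~\cite{Cover} in
the form
\begin{align}
h(\bT|W)\leq h(\bT-\psi(W))\leq g\big(\bQ(\bT-\psi(W))\big)
\label{maxent}
\end{align}
for square-integrable random vectors $\bT$ and $\psi(W)$. In
particular, $h(\bY|U)$ is finite, since it lies between
$h(\bY|U,\bX)=g(\bSig)$ and $g(\bQ(\bX)+\bSig)$.

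\begin{Def}
A noise-orthogonal estimator is a square-integrable random vector
$\bV$ that is a function of $(U,\bY)$ and satisfies
$E[\bV\bN^\top]=\bO$. Its error matrix is $\bQ(\bX-\bV)$. The set of
all such error matrices is denoted by $\cA(\bY|U)$.
\end{Def}

The choice $\bV=\bO$ shows that $\bQ(\bX)\in\cA(\bY|U)$. For any
noise-orthogonal estimator, $\bX-\bV$ is orthogonal to $\bN$, so that
\begin{align}
\bQ(\bY-\bV)=\bQ(\bX-\bV)+\bSig
\label{residual}
\end{align}

We need three facts about these estimators. The first provides one
with a small error.

\begin{Lem}
\label{lem:exist}
There exists $\bB\in\cA(\bY|U)$ with $g(\bB+\bSig)\leq h(\bY|U)$.
\end{Lem}

For $\bSig=\bI$, the estimator is $\bY-(E[\bZ\bN^\top])^{-1}\bZ$,
where $\bZ$ is the standard Gaussian vector obtained by transforming
the coordinates of $\bY$ one after another. This is verified in
Appendix~\ref{app:exist}.

The second fact turns an upper bound on the entropy into an equality,
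while decreasing the error matrix.

\begin{Lem}
\label{lem:match}
Let $\bA\in\cA(\bY|U)$ satisfy $h(\bY|U)\leq g(\bA+\bSig)$. Then,
there exists $\bA^*\in\cA(\bY|U)$ with $\bA^*\preceq\bA$ and
$h(\bY|U)=g(\bA^*+\bSig)$.
\end{Lem}

\begin{proof}
Let $\bV_A$ and $\bV_B$ be noise-orthogonal estimators with error
matrices $\bA$ and $\bB$, where $\bB$ is given by
Lemma~\ref{lem:exist}. Project each coordinate of $\bX$ orthogonally,
in $L^2$, onto the span of the $2n$ coordinates of $\bV_A$ and
$\bV_B$, and call the result $\bP$. For $0\leq t\leq1$, the estimator
$\bP+t(\bV_A-\bP)$ is noise-orthogonal. Since $\bX-\bP$ is orthogonal
to the span, its error matrix is
\begin{align}
\bA(t)=\bQ(\bX-\bP)+t^2\bQ(\bV_A-\bP)\preceq\bA(1)=\bA
\end{align}
Likewise, $\bB=\bA(0)+\bQ(\bV_B-\bP)\succeq\bA(0)$. Therefore,
\begin{align}
g(\bA(0)+\bSig)\leq h(\bY|U)\leq g(\bA(1)+\bSig)
\end{align}
and by the intermediate value theorem some $\bA(t)$ serves as $\bA^*$.
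\end{proof}

The third fact passes an error matrix, together with an entropy bound,
from a weaker receiver to a stronger one.

\begin{Lem}
\label{lem:pass}
Let $\bY'=\bY+\bD\bG$ and $\bSig'=\bSig+\bD\bD^\top$, where $\bD$ is
any $n\times n$ matrix and $\bG\sim\mathcal N(\bO,\bI)$ is independent
of $(U,\bX,\bN)$. If $\bA\in\cA(\bY'|U)$, then
$\bA\in\cA(\bY|U,\bG)$ and
\begin{align}
h(\bY|U)-h(\bY'|U)\leq g(\bA+\bSig)-g(\bA+\bSig')
\end{align}
\end{Lem}

\begin{proof}
Let $\bV$ be a function of $(U,\bY')$ that has error matrix $\bA$ and
is orthogonal to $\bN'=\bN+\bD\bG$. The zero-mean vector
$\bG-\bD^\top(\bSig')^{-1}\bN'$ is jointly Gaussian and uncorrelated
with $\bN'$. It is therefore independent of $(U,\bX,\bN')$, and hence
of $\bV$. This gives $E[\bV\bG^\top]=\bO$, and then also
$E[\bV\bN^\top]=\bO$. As $\bV$ is a function of $(U,\bG,\bY)$, we get
$\bA\in\cA(\bY|U,\bG)$.

We now estimate $\bG$ linearly from $\bT=\bY'-\bV$. We have
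$E[\bT\bG^\top]=\bD$, and $\bQ(\bT)=\bA+\bSig'$ by (\ref{residual}).
With $\bL=\bD^\top(\bA+\bSig')^{-1}$, it follows that
$\bQ(\bG-\bL\bT)=\bI-\bL\bD$. Thus,
\begin{align}
h(\bY|U)-h(\bY'|U)&=h(\bG|U,\bY')-h(\bG)\label{pass1}\\
&\leq\frac12\log|\bI-\bL\bD|\label{pass2}\\
&=\frac12\log\frac{|\bA+\bSig|}{|\bA+\bSig'|}\label{pass3}
\end{align}
where (\ref{pass1}) holds because both sides equal $-I(\bG;\bY'|U)$,
(\ref{pass2}) is (\ref{maxent}) applied with the function $\bL\bT$ of
$(U,\bY')$, and (\ref{pass3}) uses $|\bI-\bL\bD|=|\bI-\bD\bL|$ and
$\bD\bD^\top=\bSig'-\bSig$.
\end{proof}

We record the relation to~\cite{EU}, although it is not needed below.
The conditional score of $\bY$ is $\bm\rho=-\bSig^{-1}E[\bN|U,\bY]$,
so noise-orthogonality reads $E[(\bY-\bV)\bm\rho^\top]=-\bI$. By least
squares, the smallest element of $\cA(\bY|U)$ is then
$\bJ^{-1}-\bSig$, where $\bJ=\bQ(\bm\rho)$ is the conditional Fisher
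information matrix. This is the matrix tracked in~\cite{EU}, and it
shows why Lemma~\ref{lem:exist} is a form of Dembo's inequality.
Working with the whole set spares us from identifying its smallest
element and from studying how that element varies with $U$ and
$\bSig$.

\subsection{Proof for $K=2$}

Take $\bX$ and $U=U_2$ from Theorem~\ref{thm:single}. We have
$\bQ(\bX)\in\cA(\bY_2|U)$ and
\begin{align}
h(\bY_2|U)\leq h(\bY_2)\leq g(\bQ(\bX)+\bSig_2)\leq g(\bS+\bSig_2)
\label{two1}
\end{align}
Lemma~\ref{lem:match} gives $\bA\in\cA(\bY_2|U)$ with
$\bO\preceq\bA\preceq\bQ(\bX)\preceq\bS$ and
\begin{align}
h(\bY_2|U)=g(\bA+\bSig_2)\label{two2}
\end{align}
Lemma~\ref{lem:pass}, applied to $\bY_2=\bY_1+\bD_2\bG_2$, then gives
\begin{align}
h(\bY_1|U)\leq g(\bA+\bSig_1)\label{two3}
\end{align}
Substituting (\ref{two1})--(\ref{two3}) and $h(\bY_1|U_1)=g(\bSig_1)$
into (\ref{single}), we obtain
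\begin{align}
R_1-\epsilon\leq\frac12\log\frac{|\bA+\bSig_1|}{|\bSig_1|},\qquad
R_2-\epsilon\leq\frac12\log\frac{|\bS+\bSig_2|}{|\bA+\bSig_2|}
\end{align}
These are the required bounds, with $\bK_1=\bA$ and $\bK_2=\bS-\bA$.

\section{Extension to the $K$-user Case}

No further lemma is needed for general $K$. We only have to let each
receiver reuse the estimator of the previous one, which we arrange by
revealing the noise increments. With the random variables of
Theorem~\ref{thm:single}, define
\begin{align}
W_k=(U_k,\bG_{k+1},\ldots,\bG_K),\quad k=1,\ldots,K
\end{align}
Then, $(W_k,\bX)$ is independent of $(\bN_1,\bG_2,\ldots,\bG_k)$, and
$h(\bY_j|W_k)=h(\bY_j|U_k)$ for $j\leq k$. Moreover, $W_{k-1}$
determines $(W_k,\bG_k)$.

For $k=K,\ldots,1$, we construct a matrix $\bA_{k+1}$ such that
\begin{align}
\bA_{k+1}\in\cA(\bY_k|W_k),\qquad
h(\bY_k|U_{k+1})\leq g(\bA_{k+1}+\bSig_k)
\label{hyp}
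\end{align}
For $k=K$, we take $\bA_{K+1}=\bQ(\bX)$. Suppose that (\ref{hyp})
holds for some $k\geq2$. Since $h(\bY_k|W_k)\leq h(\bY_k|U_{k+1})$,
Lemma~\ref{lem:match} gives $\bA_k\in\cA(\bY_k|W_k)$ with
\begin{align}
\bO\preceq\bA_k\preceq\bA_{k+1},\qquad
h(\bY_k|U_k)=g(\bA_k+\bSig_k)
\label{matched}
\end{align}
We next apply Lemma~\ref{lem:pass} to $\bY_k=\bY_{k-1}+\bD_k\bG_k$,
with $W_k$ in the role of $U$. Together with (\ref{matched}), it
yields
\begin{align}
\bA_k&\in\cA(\bY_{k-1}|W_k,\bG_k)\subseteq\cA(\bY_{k-1}|W_{k-1})\\
h(\bY_{k-1}|U_k)&\leq g(\bA_k+\bSig_{k-1})
\end{align}
This is (\ref{hyp}) for $k-1$, which completes the induction.

Because $U_1$ determines $\bX$, (\ref{matched}) also holds for $k=1$
with $\bA_1=\bO$. Combining (\ref{single}), (\ref{hyp}) and
(\ref{matched}), we get
\begin{align}
R_k-\epsilon\leq\frac12\log
\frac{|\bA_{k+1}+\bSig_k|}{|\bA_k+\bSig_k|},\quad k=1,\ldots,K
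\end{align}
Replacing $\bA_{K+1}=\bQ(\bX)$ by $\bS$ preserves both these bounds
and the order of the matrices. The differences $\bK_k=\bA_{k+1}-\bA_k$
are then positive semi-definite and sum to $\bS$, and
Theorem~\ref{thm:main} follows.

\section{Conclusions}

We proved the converse for the $K$-user aligned degraded Gaussian MIMO
broadcast channel under a covariance constraint by means of estimators
that are uncorrelated with the noise. A triangular change of variables
supplies such an estimator at each receiver. Orthogonal projection
orders the error matrices, and the maximum entropy theorem carries the
resulting bound to the next receiver. The differences of successive
error matrices are the covariance matrices of the Gaussian codebooks.

\appendix

\section{Proof of Lemma~\ref{lem:exist}}
\label{app:exist}

Multiplying $\bX$, $\bN$, $\bY$ and the estimators by $\bSig^{-1/2}$
subtracts $\frac12\log|\bSig|$ from both sides of the claimed
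inequality, so we assume $\bSig=\bI$. In this appendix,
$X_i,N_i,Y_i$ are the coordinates of $\bX,\bN,\bY$, and $\varphi$ and
$\Phi$ are the standard Gaussian density and distribution function.

Let $H_i=(U,Y_1,\ldots,Y_{i-1})$. Since $N_i$ is independent of
$(H_i,X_i)$, the conditional density of $Y_i$ given $H_i=w$ is
$f_i(y|w)=E[\varphi(y-X_i)|H_i=w]$, which is positive, bounded and
continuous in $y$. Define
\begin{align}
T_i(y,w)=\Phi^{-1}\left(\int_{-\infty}^y f_i(s|w)\,ds\right),\qquad
Z_i=T_i(Y_i,H_i)
\end{align}
The derivative $T_i'$ with respect to $y$ is positive and continuous,
and
\begin{align}
f_i(y|w)=\varphi(T_i(y,w))\,T_i'(y,w)
\label{change}
\end{align}
Given $H_i$, the variable $Z_i$ is standard Gaussian, while
$Z_1,\ldots,Z_{i-1}$ are functions of $H_i$. Hence,
$\bZ=(Z_1,\ldots,Z_n)^\top\sim\mathcal N(\bO,\bI)$.

Consider $\bC=E[\bZ\bN^\top]$. It is lower triangular, because $Z_i$
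is independent of $N_j$ for $j>i$. To find its diagonal, we use
Gaussian integration by parts. If $\tau$ is increasing and
continuously differentiable with $E[\tau(N_i)^2]<\infty$, then
\begin{align}
E[N_i\tau(N_i)]
=\int_{-\infty}^{\infty}s\varphi(s)\int_0^s\tau'(r)\,dr\,ds
=\int_{-\infty}^{\infty}\tau'(r)\varphi(r)\,dr
\label{parts}
\end{align}
where the first equality uses $E[N_i]=0$, and the second uses
Tonelli's theorem on each half-line. We apply (\ref{parts})
conditionally on $(H_i,X_i)$ to $\tau(s)=T_i(X_i+s,H_i)$. The
integrability condition holds almost surely since $E[Z_i^2]=1$.
Averaging gives
\begin{align}
C_{ii}=E[Z_iN_i]=E\left[T_i'(Y_i,H_i)\right]>0
\label{diagonal}
\end{align}

Thus, $\bC$ is invertible, and we can set $\bV=\bY-\bC^{-1}\bZ$. This
is a square-integrable function of $(U,\bY)$, and
$E[\bV\bN^\top]=\bI-\bC^{-1}\bC=\bO$. By (\ref{residual}), its error
matrix $\bB$ satisfies $\bB+\bI=\bC^{-1}\bC^{-\top}$. Finally,
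\begin{align}
h(\bY|U)&=\sum_{i=1}^n\left(\frac12\log2\pi e
-E\left[\log T_i'(Y_i,H_i)\right]\right)\label{ex1}\\
&\geq\frac n2\log2\pi e-\sum_{i=1}^n\log C_{ii}\label{ex2}\\
&=g(\bB+\bI)\label{ex3}
\end{align}
where (\ref{ex1}) follows from the chain rule
$h(\bY|U)=\sum_i h(Y_i|H_i)$ and (\ref{change}), (\ref{ex2}) from
Jensen's inequality and (\ref{diagonal}), and (\ref{ex3}) from
$|\bC|=\prod_iC_{ii}$. \qed

\section{Proof of Theorem~\ref{thm:single}}
\label{app:fano}

This is the standard argument of~\cite{Gallager}. Consider a code of
length $m$ with messages $M_1,\ldots,M_K$. Write
$M_k^K=(M_k,\ldots,M_K)$, let $\bY_k^{t}$ denote the first $t$ outputs
of receiver $k$, and set
\begin{align}
U_{k,t}=(M_k^K,\bY_k^{t-1},\ldots,\bY_K^{t-1})
\end{align}
with $U_{K+1,t}$ constant. If $m$ is large enough and the error
probability is small enough, Fano's inequality and the independence of
the messages give
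\begin{align}
m(R_k-\epsilon)&\leq I(M_k;\bY_k^m|M_{k+1}^K)\\
&=\sum_{t=1}^m\left[h(\bY_{k,t}|M_{k+1}^K,\bY_k^{t-1})
-h(\bY_{k,t}|M_k^K,\bY_k^{t-1})\right]\\
&\leq\sum_{t=1}^m\left[h(\bY_{k,t}|U_{k+1,t})
-h(\bY_{k,t}|U_{k,t})\right]\label{fano}
\end{align}
To get (\ref{fano}), we first add $\bY_{k+1}^{t-1},\ldots,\bY_K^{t-1}$
to both conditionings. This changes neither entropy, since by
(\ref{increments}) these outputs differ from $\bY_k^{t-1}$ by noise
that is independent of $(M_1^K,\bY_k^m)$. We then remove
$\bY_k^{t-1}$ from the first conditioning.

Let $\theta$ be uniform on $\{1,\ldots,m\}$ and independent of
everything else. Take $\bX$ and the noise vectors to be those at time
$\theta$, and let $U_k=(\theta,U_{k,\theta})$ for $k\leq K$, with
$U_{K+1}$ constant. These variables have the properties listed in
Theorem~\ref{thm:single}. Dividing (\ref{fano}) by $m$, and using
$h(\bY_K|\theta)\leq h(\bY_K)$ for $k=K$, gives (\ref{single}). \qed

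\begin{thebibliography}{99}

\bibitem{WSS}
H.~Weingarten, Y.~Steinberg, and S.~Shamai (Shitz).
The capacity region of the Gaussian multiple-input multiple-output
broadcast channel.
{\em IEEE Trans. Inf. Theory}, 52(9):3936--3964, 2006.

\bibitem{Bergmans74}
P.~Bergmans.
A simple converse for broadcast channels with additive white Gaussian
noise.
{\em IEEE Trans. Inf. Theory}, 20(2):279--280, 1974.

\bibitem{LV}
T.~Liu and P.~Viswanath.
An extremal inequality motivated by multiterminal
information-theoretic problems.
{\em IEEE Trans. Inf. Theory}, 53(5):1839--1851, 2007.

\bibitem{Park}
S.~Park, E.~Serpedin, and K.~Qaraqe.
An alternative proof of an extremal entropy inequality.
arXiv:1201.6681, 2012.

\bibitem{XuChen}
Y.~Xu and G.~Chen.
New proofs of extremal inequalities with applications.
arXiv:2109.00377, 2021.

\bibitem{GengNair}
Y.~Geng and C.~Nair.
The capacity region of the two-receiver Gaussian vector broadcast
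channel with private and common messages.
{\em IEEE Trans. Inf. Theory}, 60(4):2087--2104, 2014.

\bibitem{EU}
E.~Ekrem and S.~Ulukus.
An alternative proof for the capacity region of the degraded Gaussian
MIMO broadcast channel.
arXiv:1002.4022, 2010.

\bibitem{DCT}
A.~Dembo, T.~M. Cover, and J.~A. Thomas.
Information theoretic inequalities.
{\em IEEE Trans. Inf. Theory}, 37(6):1501--1518, 1991.

\bibitem{Bustin}
R.~Bustin, M.~Payar\'o, D.~P. Palomar, and S.~Shamai (Shitz).
On MMSE properties and I-MMSE implications in parallel MIMO Gaussian
channels.
arXiv:1203.5638, 2012.

\bibitem{Rosenblatt}
M.~Rosenblatt.
Remarks on a multivariate transformation.
{\em Ann. Math. Statist.}, 23(3):470--472, 1952.

\bibitem{Knothe}
H.~Knothe.
Contributions to the theory of convex bodies.
{\em Michigan Math. J.}, 4:39--52, 1957.

\bibitem{Talagrand}
M.~Talagrand.
Transportation cost for Gaussian and other product measures.
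{\em Geom. Funct. Anal.}, 6(3):587--600, 1996.

\bibitem{Cordero}
D.~Cordero-Erausquin.
Some applications of mass transport to Gaussian-type inequalities.
{\em Arch. Ration. Mech. Anal.}, 161(3):257--269, 2002.

\bibitem{Rioul}
O.~Rioul.
Yet another proof of the entropy power inequality.
{\em IEEE Trans. Inf. Theory}, 63(6):3595--3599, 2017.

\bibitem{Diggavi}
S.~N. Diggavi and T.~M. Cover.
The worst additive noise under a covariance constraint.
{\em IEEE Trans. Inf. Theory}, 47(7):3072--3081, 2001.

\bibitem{Bergmans73}
P.~Bergmans.
Random coding theorem for broadcast channels with degraded components.
{\em IEEE Trans. Inf. Theory}, 19(2):197--207, 1973.

\bibitem{Gallager}
R.~G. Gallager.
Capacity and coding for degraded broadcast channels.
{\em Probl. Peredachi Inf.}, 10(3):3--14, 1974.

\bibitem{Cover}
T.~M. Cover and J.~A. Thomas.
{\em Elements of Information Theory}.
Wiley, second edition, 2006.

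\end{thebibliography}
\end{document}
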